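\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sgn}{sgn}

\title{Deriving the Norms of Inductive Updating\\ from Order Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vassend (2019) studies rules that combine a prior with evidential scores and then normalize, and argues that both steps must be additive or both multiplicative. He assumes that the combination function is commutative, associative and twice differentiable, with a constant mixed partial derivative. I drop all four assumptions and classify the rules that remain, for every finite number of hypotheses. Given qualitative conditions of monotonicity, continuity and range, a weak form of order independence holds exactly when the rule is additive on suitable scales for probability and for evidence. This also determines which hypotheses are eliminated, so no conservativeness principle is needed. With at least three hypotheses, full order independence is equivalent to Regularity. With at least four, the regular rules can be derived without assuming either continuity or a division into two steps, and this fails with three. The classification reveals rules that the original dichotomy overlooks, and it yields a corrected version of that dichotomy.
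\end{abstract}

\tableofcontents

\section{Introduction}

An updating rule takes a prior distribution over some hypotheses, together with a score for each hypothesis on the evidence, and returns a posterior. In Bayesian inference the scores are likelihoods and the rule multiplies. If the scores measure something else, such as predictive error, then the choice of multiplication needs a new defense.

Vassend (2019) supplies one. He splits updating into a combination step and a normalization step, constrains each, and arrives at two rules.\footnote{All references to Vassend's paper are to the arXiv version of September 2019.} \emph{Inferential updating} multiplies priors by scores and divides by the total. \emph{Predictive updating} adds scores to priors, shifts the sums by a constant, and replaces negative values by 0. But his constraints are strong. In particular, he requires the combination function $c$ to satisfy $\partial^2c/\partial x\partial y=k$ for a constant $k$, a premise that he acknowledges is open to doubt.

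This paper asks what follows from the idea behind his other premises, namely that the order in which evidence is processed should be immaterial. The answer is the following family of rules. Let $p_i$ be the prior probability of hypothesis $H_i$ and let $e_i$ be its score, which lies in an open interval $S$.

\begin{quote}
\textbf{Scale-additive updating.} Fix a continuous, strictly increasing function $\varphi:(0,1)\to\R$ and an increasing bijection $\psi:S\to\R$. Define $\varphi(0)$ and $\varphi(1)$ as limits, possibly infinite. Let $\rho:[-\infty,\infty]\to[0,1]$ be the inverse of $\varphi$, extended by 0 below $\varphi(0)$ and by 1 above $\varphi(1)$.

\textbf{Step 1.} Compute $x_i=\varphi(p_i)+\psi(e_i)$.

\textbf{Step 2.} Give $H_i$ the posterior $\rho(x_i+d)$, where $d$ is a real number that makes the posteriors sum to 1.
\end{quote}

Inferential updating is the case $\varphi=\psi=\log$. Predictive updating is the case in which both scales are the identity.\footnote{Vassend describes $d$ as the least constant for which some choice between $0$ and $x_i+d$, for each $i$, gives a probability vector. Any such constant satisfies $\sum_i\max(x_i+d,0)\ge1$, so the least one is the one that gives equality.} The main result, Theorem 1, is that the scale-additive rules are exactly the two-step rules that are independent of order in a weak sense. Nothing algebraic or differential is assumed about either step.

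Section 2 explains why order independence has to be weakened if predictive updating is to qualify. Section 3 states the classification, relates it to Regularity, and shows that for regular rules the division into two steps can itself be derived. Section 4 identifies what distinguishes Vassend's two rules within the family and discusses related procedures. The proofs are in the appendices.

\section{Why order independence must be qualified}

Fix $n\ge2$ hypotheses. Let $\Delta$ be the set of probability vectors over them, and let $\Delta^\circ$ be the set of \emph{regular} vectors, those with no zero entry. Write $u$ for the uniform vector and $\one$ for $(1,\dots,1)$. A \emph{profile} is a vector of scores $e\in S^n$. An \emph{updating rule} is a map $(p,e)\mapsto p*e$ from $\Delta\times S^n$ to $\Delta$, and $p*e*f$ means $(p*e)*f$. A profile $e$ \emph{levels} $p$ if $p*e=u$. Functions of one variable are applied to vectors entry by entry. Two familiar requirements are these:

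\begin{quote}
\textbf{Regularity.} If $p$ is regular, so is $p*e$.

\textbf{Order Independence.} If $p$ is regular, then $p*e*f=p*f*e$.
\end{quote}

Predictive updating gives up the first by design. It also violates the second. With three hypotheses, $e=(-2,0,0)$ and $f=(2,0,0)$, it gives
\[
u*e*f=(1,0,0),\qquad u*f*e=(0,\tfrac12,\tfrac12).
\]
A probability of 0 does not record how far below the threshold a hypothesis fell, and that matters if later evidence brings it back. Say that the order ``$e$, then $f$'' \emph{revives} $H_i$ if $(p*e)_i=0<(p*e*f)_i$.

\begin{quote}
\textbf{Weak Order Independence.} If $p$ is regular and neither order revives a hypothesis, then $p*e*f=p*f*e$.
\end{quote}

In particular, the two orders must agree whenever $p*e$ and $p*f$ are regular. Both of Vassend's rules satisfy this condition. It plays the role of his commutation requirement, which he likewise imposes only on the part of normalization that does not truncate.

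\section{Deriving the scale-additive rules}

Earlier derivations are of two main kinds. Those of the first kind obtain a formula by assuming algebraic or variational structure. Bissiri, Holmes and Walker (2016) assume that losses add, and either penalize with an $f$-divergence or take normalization to be multiplicative. McAlinn and Takanashi (2026) also work with $f$-divergences. Vassend assumes associativity along with his differential equation, and associativity is a classical source of additive representations (Acz\'el 1966).

Those of the second kind assume less and determine less. Cripps (2018) shows that rules indifferent to how information is divided up are reparameterizations of Bayes's rule. Chauvin (2021) obtains a similar conclusion from commutativity, injectivity, acyclicity and some auxiliary conditions. In both, the reparameterization acts on whole belief states and need not treat hypotheses one at a time. Nor do these results cover predictive updating, which can send distinct regular priors to the same posterior. In a different setting, Lee and Toner (2026) use Lie brackets to show that smooth, order-invariant gradient learners have the form of an exponential family.

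I begin with Vassend's two steps, constrained only qualitatively.

\begin{quote}
\textbf{Two-step rules.} A rule is \emph{two-step} if it is continuous on $\Delta\times S^n$ and, for regular $p$,
\[
p*e=N\bigl(c(p_1,e_1),\dots,c(p_n,e_n)\bigr),
\]
where $c$ and $N$ satisfy the following.
\begin{enumerate}
\item The function $c:(0,1)\times S\to\R$ is continuous and strictly increasing in each argument. The range $J$ of $c(a,\cdot)$ is the same for every $a$.
\item The function $N:J^n\to\Delta$ \emph{preserves rank}: if $q=N(x)$ and $q_i+q_j>0$, then $q_i\ge q_j$ if and only if $x_i\ge x_j$.
\end{enumerate}
\end{quote}

The range condition says that suitable evidence can make up any difference between two positive priors. Rank preservation is Vassend's own condition. Monotonicity of $c$, the range condition and continuity of the rule are not among his listed premises, but both of his rules satisfy them, with $S=(0,\infty)$ and $S=\R$ respectively.

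\subsection{The combination step}

Since priors and scores may be measured in unrelated units, it need not even make sense to ask whether $c$ is commutative or associative. Its form is nevertheless determined (Appendix C).

\begin{quote}
\textbf{Characterization of the combination function.} \emph{If a two-step rule satisfies Weak Order Independence, then there are scales $\varphi,\psi$ as in Section 1 and an increasing bijection $\chi:\R\to J$ such that}
\[
c(a,s)=\chi\bigl(\varphi(a)+\psi(s)\bigr).
\]
\end{quote}

The conclusion cannot be narrowed to sums and products, even under Vassend's premises. The function
\begin{equation}\label{counter}
c(x,y)=x+y+xy=(1+x)(1+y)-1
\end{equation}
is commutative, associative and smooth, and its mixed partial derivative is 1. So his characterization of the combination function is incorrect as stated. I return to this example in Section 4.1.

\subsection{The normalization step}

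For $x\in\R^n$, let $\pi(x)$ be the probability vector produced by Step 2 of scale-additive updating. Once $c$ is given, no freedom remains (Appendix D).

\begin{quote}
\textbf{Characterization of the normalization function.} \emph{Under the same assumptions, $N(\chi(x))=\pi(x)$ for every $x\in\R^n$.}
\end{quote}

This includes the inputs at which hypotheses are eliminated. For those, Vassend adds a principle of Conservativeness, which asks that as few hypotheses as possible be given probability 0. Here the threshold for elimination is a consequence of the other requirements.

\subsection{Characterizations of scale-additive and regular updating}

The two results above, their converse (Appendix A) and a uniqueness argument (Appendix E) give the main theorem.

\begin{quote}
\textbf{Theorem 1 (Characterization of scale-additive updating).} \emph{Let $n\ge2$. An updating rule is two-step and satisfies Weak Order Independence if and only if it is scale-additive. If $n\ge3$, its scales are unique up to replacing $(\varphi,\psi)$ by $(\lambda\varphi+\alpha,\lambda\psi+\beta)$ with $\lambda>0$.}
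\end{quote}

The theorem concerns a single hypothesis set. It needs no principle linking problems of different sizes. It also shows that the example in Section 2 is not peculiar to predictive updating (Appendix E).

\begin{quote}
\textbf{Theorem 2 (Characterization of Regularity).} \emph{Let $n\ge3$. For a scale-additive rule, Regularity, Order Independence and the condition $\varphi(0)=-\infty$ are equivalent. If they fail, then for every regular $p$ and every $\varepsilon\in(0,1)$ there are profiles $e,f$ with}
\[
(p*e*f)_1>1-\varepsilon\qquad\text{and}\qquad(p*f*e)_1=0.
\]
\end{quote}

Thus, with three or more hypotheses, no two-step rule can both eliminate hypotheses and be fully independent of order.

\subsection{Dispensing with the two steps}

One may doubt that updating has to proceed in two steps at all. For regular rules and $n\ge4$, it is enough that the posterior \emph{ranking} of two hypotheses depend only on their own priors and scores.

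\begin{quote}
\textbf{Pairwise Comparison.} There is a relation $\succsim$ between pairs $(a,s),(b,t)\in(0,1)\times S$ with $a+b<1$, having strict part $\succ$ and symmetric part $\sim$, such that:
\begin{enumerate}
\item For regular $p$ and $i\ne j$, $(p*e)_i\ge(p*e)_j$ if and only if $(p_i,e_i)\succsim(p_j,e_j)$.
\item If $(a,s)\succsim(b,t)$, then $(a,s')\succ(b,t)$ for $s'>s$, and $(a',s)\succ(b,t)$ for $a<a'<1-b$.
\item For all $a,b,t$ with $a+b<1$, there is an $s$ with $(a,s)\sim(b,t)$.
\end{enumerate}
\end{quote}

The first clause is a form of independence of irrelevant alternatives. The second is modeled on May's (1952) positive responsiveness. The following is proved in Appendix F.

\begin{quote}
\textbf{Theorem 3 (Characterization by pairwise comparisons).} \emph{Let $n\ge4$. A map $\Delta^\circ\times S^n\to\Delta^\circ$ satisfies Pairwise Comparison and Order Independence if and only if it is the restriction of a scale-additive rule with $\varphi(0)=-\infty$. The statement is false for $n=3$.}
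\end{quote}

No continuity or measurability is assumed here. The combination function, the normalization function and their continuity are all part of the conclusion.

\section{Discussion of scale-additive updating}

\subsection{What singles out inferential and predictive updating}

The function \eqref{counter}, with $S=(-1,\infty)$, corresponds to $\varphi(a)=\log(1+a)$. It gives $H_i$ the posterior $\max\{0,\lambda(1+p_i)(1+e_i)-1\}$ for a normalizing factor $\lambda$. By the uniqueness in Theorem 1, when $n\ge3$ no change of evidential scale turns this rule into either of Vassend's. Likewise, $\varphi(a)=-1/a$ gives a regular, fully order-independent rule that is not inferential.

Two further conditions recover the dichotomy. The first says that hypotheses with equal scores keep their relative spacing.

\begin{quote}
\textbf{Spacing.} If $p$ and $q=p*e$ are regular and $e_i=e_j=e_k$, then
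\[
(q_i-q_j)(p_j-p_k)=(p_i-p_j)(q_j-q_k).
\]
\end{quote}

For the second, let $a,b>0$ and $a+b<1$. Say that scores $(s,t)$ \emph{offset} $(a,b)$ if some profile beginning with $s,t$ levels some regular prior beginning with $a,b$. Call $(a,b)$ and $(a',b')$ \emph{equivalent} if the same scores offset them.

\begin{quote}
\textbf{Homogeneity.} Equivalent pairs remain equivalent when all four probabilities are multiplied by the same $\lambda\in(0,1)$.
\end{quote}

\begin{quote}
\textbf{Theorem 4 (Characterization of inferential and predictive updating).} \emph{Let $n\ge4$. A scale-additive rule satisfies Spacing if and only if $\varphi'(a)=1/(\alpha+\kappa a)$ for constants with $\alpha+\kappa a>0$ on $(0,1)$. Up to an increasing change of evidential scale:}
\begin{enumerate}
\item \emph{it satisfies Spacing and Regularity if and only if it is inferential updating;}
\item \emph{it satisfies Spacing and Homogeneity if and only if it is inferential or predictive updating.}
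\end{enumerate}
\end{quote}

The proof is in Appendix G.

\subsection{The relationship to other procedures}

As algorithms, the scale-additive rules are known. For regular $p$, equation \eqref{pi} below is the first-order condition for minimizing
\[
\sum_i\int_{p_i}^{q_i}\bigl(\varphi(a)-\varphi(p_i)\bigr)\,da-\sum_iq_i\psi(e_i)
\]
over $q\in\Delta$. The first sum is an additive Bregman divergence, so the update is a step of mirror descent (Nemirovski and Yudin 1983; Beck and Teboulle 2003). When $\varphi$ is the identity, $\pi$ is Euclidean projection onto $\Delta$, also called sparsemax (Martins and Astudillo 2016). What the theorems above add is that these rules are the \emph{only} ones meeting requirements that mention neither divergences nor optimization. Vassend objects that Bissiri, Holmes and Walker exclude almost all of the Bregman divergences used in accuracy arguments. Theorem 1 arrives at the additive Bregman divergences without assuming them.

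There is also a parallel in the theory of taxation. Young (1988) derives equal sacrifice on a common utility scale from axioms that include a composition law and consistency across populations. Homogeneity is adapted from his use of scale invariance to narrow down that scale. Finally, the commutation identity obtained in Appendix C is a form of the Thomsen condition of additive conjoint measurement (Krantz et al.\ 1971). Passing from that condition to an additive scale is a classical idea. The work here lies in deriving the condition when the normalization is unknown.

\section{Conclusion}

Among two-step rules, Weak Order Independence fixes everything except a scale for probability and a scale for evidence. With at least three hypotheses, the behavior of the first scale at 0 decides both whether hypotheses can be eliminated and whether order can matter. A preference for multiplication or addition in particular must rest on further principles, such as those of Theorem 4. All of these results concern finite hypothesis sets and scores rich enough to offset any positive priors. I have not treated infinite hypothesis spaces, or evidence that lacks this richness.

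\appendix

\section{Scale-additive rules meet the requirements}

\emph{The rule is well defined and continuous.} The function $(a,z)\mapsto\rho(\varphi(a)+z)$ is continuous on $[0,1]\times\R$, is nondecreasing in $z$, and equals $a$ at $z=0$. So $\sum_i\rho(\varphi(p_i)+\psi(e_i)+d)$ equals 1 for some $d$ between $-\max_i\psi(e_i)$ and $-\min_i\psi(e_i)$. Every term is nondecreasing in $d$, so all solutions give the same vector. Along a convergent sequence of inputs these choices of $d$ are bounded, and each of their limit points is a solution for the limiting input. This proves continuity. Taking $p=u$ shows that $\pi$ is defined and continuous on $\R^n$.

For $x\in\R^n$ and $q\in\Delta$,
\begin{equation}\label{pi}
q=\pi(x)\iff\text{for some $d$ and all $i$, }\ \varphi(q_i)=\max\{x_i+d,\varphi(0)\}.
\end{equation}
From right to left, apply $\rho$. From left to right, the normalizing constant works unless $x_i+d>\varphi(1)$ for some $i$. In that case $q_i=1$, and we may lower $d$ until $x_i+d=\varphi(1)$ without changing $q$.

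\emph{The rule is two-step.} Take $c(a,s)=\varphi(a)+\psi(s)$ and $N=\pi$. Rank preservation follows from \eqref{pi}.

\emph{Weak Order Independence holds.} Let $p$ be regular, $x=\varphi(p)+\psi(e)$ and $q=\pi(x)$, with $d$ as in \eqref{pi}. Let $r=q*f$, so that $r_i=\rho(\varphi(q_i)+\psi(f_i)+d')$ for some $d'$. Suppose nothing is revived. If $q_i>0$, then $\varphi(q_i)=x_i+d$. If $q_i=0$, then $r_i=0$, and replacing $\varphi(q_i)$ by $x_i+d\le\varphi(q_i)$ in the formula for $r_i$ still gives 0. Hence $r=\pi(\varphi(p)+\psi(e)+\psi(f))$, which is symmetric in $e$ and $f$.

\section{A lemma on translations}

I use H\"older's theorem that an Archimedean totally ordered group has an injective, order-preserving homomorphism into $(\R,+)$ (Kopytov and Medvedev 1996). Vassend also uses it, after postulating a group structure. The following consequence is standard.

\begin{quote}
\textbf{Lemma.} \emph{Let $G$ be a group of increasing bijections of $S$. Suppose that either (i) for all $s,t\in S$, exactly one member of $G$ sends $s$ to $t$, or (ii) $G$ is commutative and the orbit of each point is a neighborhood of that point. Then there is an increasing bijection $\psi:S\to\R$ such that $\psi g\psi^{-1}$ is a translation for every $g\in G$.}
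\end{quote}

\emph{Proof.} In case (ii) the orbits are open, so there is only one. By commutativity, a member that fixes one point then fixes all. So (ii) implies (i).

Assume (i). Distinct members of $G$ are continuous and agree nowhere, so one lies above the other everywhere. This total order is preserved by composition on either side. It is Archimedean, because if $g>\id$ and the sequence $g^m(s)$ had an upper bound in $S$, its limit would be a fixed point. Let $z:G\to\R$ be given by H\"older's theorem. Fix $s_0$ and put $\psi(g(s_0))=z(g)$. Then $\psi$ is strictly increasing and $\psi(g(s))=\psi(s)+z(g)$. Its range is an uncountable subgroup of $\R$, hence dense. So $\psi$ has no jumps and is onto. \hfill$\square$

\medskip
I also use the fact that a monotone additive function on $\R$ is linear (Acz\'el 1966). It implies the following, which I call the \emph{Cauchy argument}. If $\omega:\R\to\R$ is increasing and $\omega(y+z)-\omega(y)$ is independent of $y$ for all small $z$, then $\omega$ is affine. Indeed, the independence extends to all $z$ by taking small steps, and then $\omega-\omega(0)$ is additive.

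\section{Characterization of the combination function}

Consider a two-step rule that satisfies Weak Order Independence, and write $c_a=c(a,\cdot)$. Replacing $c$ by $c_{1/n}^{-1}\circ c$ and adjusting $N$ to match, we may assume that $J=S$ and $c_{1/n}=\id$. Then $N(x)=u*x$, so $N$ is continuous. For regular $p$, put
\[
C_p(e)=\bigl(c_{p_1}(e_1),\dots,c_{p_n}(e_n)\bigr),\qquad L_p=\{C_p(s\one):s\in S\}.
\]
The curve $L_p$ is closed in $S^n$, and a point on it is determined by any one coordinate.

\medskip
\noindent\emph{Step 1: constant profiles change nothing.} By rank preservation, $e$ levels $p$ exactly when $C_p(e)$ is a constant vector. So every regular prior is leveled by some profile. No profile $e$ levels two distinct regular priors $p,p'$. For if $e$ levels $p$, choose $i,j$ with $p'_i>p_i$ and $p'_j<p_j$. Then
\[
c(p'_i,e_i)>c(p_i,e_i)=c(p_j,e_j)>c(p'_j,e_j).
\]

Let $k=s\one$, so that $u*k=u$. Suppose $p$ and $p*k$ are regular, and let $\ell$ level $p$. Weak Order Independence gives $p*k*\ell=p*\ell*k=u$, and therefore $p*k=p$. Thus the open set $\{p\in\Delta^\circ:p*k\in\Delta^\circ\}$ equals the relatively closed set $\{p\in\Delta^\circ:p*k=p\}$. It contains $u$, so it is all of $\Delta^\circ$. That is,
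\begin{equation}\label{neutral}
N(x)=p\quad\text{for all regular $p$ and all }x\in L_p.
\end{equation}

\medskip
\noindent\emph{Step 2: both orders lead to the same curve.} By \eqref{neutral}, the continuous map $(p,s)\mapsto C_p(s\one)$ from the $n$-dimensional manifold $\Delta^\circ\times S$ to $\R^n$ is injective. By Brouwer's invariance of domain, its image $X=\bigcup_pL_p$ is open.

Let $q,r$ be regular. The profiles $C_q(s\one)$ and $C_r(t\one)$ take $u$ to $q$ and to $r$. So Weak Order Independence gives
\[
N\bigl(C_rC_q(s\one)\bigr)=N\bigl(C_qC_r(t\one)\bigr)\quad\text{for all }s,t.
\]
Both sides therefore equal a vector $w$ that depends only on $q$ and $r$.

Fix $s_0\in S$ and a compact set $K\subset\Delta^\circ$. When $q=u$, both $C_rC_q(s_0\one)$ and $C_qC_r(s_0\one)$ lie in $L_r\subset X$. By compactness, both lie in $X$ for all $r\in K$ and all $q$ in some neighborhood of $u$. For such $q,r$, the vector $w$ is regular. By \eqref{neutral}, the nonempty open set of $s$ with $C_rC_q(s\one)\in X$ equals the closed set of $s$ with $C_rC_q(s\one)\in L_w$. It is therefore all of $S$. The same applies to the other order. Hence, for $r\in K$ and $q$ near $u$,
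\begin{equation}\label{curve}
C_rC_q(s\one)\in L_w\quad\text{and}\quad C_qC_r(s\one)\in L_w\qquad\text{for all }s\in S.
\end{equation}

It remains to find a coordinate $\psi$ in which every $c_a$ is a translation.

\medskip
\noindent\emph{Step 3: the case $n\ge3$.} Take
\[
q=\Bigl(b,\frac2n-b,\frac1n,\dots,\frac1n\Bigr),\qquad r=\Bigl(a,\frac{1-a}{n-1},\dots,\frac{1-a}{n-1}\Bigr).
\]
The two points in \eqref{curve} have the same third coordinate, $c_{r_3}(s)$. So they coincide, and their first coordinates give
\[
c_ac_b=c_bc_a.
\]
This holds for all $a$ in any given compact subset of $(0,1)$ and all $b$ sufficiently near $1/n$. In particular, the maps $c_b$ with $b$ in some open interval around $1/n$ commute with one another. Since $c_b(s)$ is continuous and strictly increasing in $b$, the group they generate satisfies case (ii) of the Lemma. In the resulting coordinate they are translations, and as $b$ varies near $1/n$ they give all sufficiently small translations. Every $c_a$ thus commutes with all sufficiently small translations, and so is a translation.

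\medskip
\noindent\emph{Step 4: the case $n=2$.} Put $\gamma_a=c_ac_{1-a}^{-1}$, so that $L_{(a,1-a)}=\{(\gamma_a(t),t):t\in S\}$. The function $\gamma_a(t)$ is jointly continuous and strictly increasing in each variable. Also $\gamma_{1/2}=\id$ and $\gamma_{1-a}=\gamma_a^{-1}$. Statement \eqref{curve} says that, for $a$ in a given compact subset of $(0,1)$ and $b$ near $1/2$, there is a $v\in(0,1)$ with
\begin{equation}\label{two}
c_a\gamma_bc_{1-a}^{-1}=\gamma_v=c_b\gamma_ac_{1-b}^{-1}.
\end{equation}

First take $a=1-b$, and write $A=c_b$ and $B=c_{1-b}$. Then $BAB^{-1}A^{-1}=ABA^{-1}B^{-1}$, so this map is its own inverse. An increasing involution is the identity. Hence $c_b$ and $c_{1-b}$ commute for $b$ near $1/2$.

Next fix $a,a'\ge1/2$, let $I=[1/2,\max(a,a')]$, and take $b>1/2$ close to $1/2$. If $\gamma_b^m=\gamma_v$ with $v\in I$, then by the last paragraph and \eqref{two},
\[
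\gamma_b^{m+1}=c_b\gamma_vc_{1-b}^{-1}=\gamma_{v'}\quad\text{for some }v'>v.
\]
Starting from $m=0$, these indices must eventually leave $I$, since otherwise $\gamma_b^m(s)$ would converge to a fixed point of $\gamma_b$. So there are $m,m'$ with $\gamma_b^m\le\gamma_a\le\gamma_b^{m+1}$ and $\gamma_b^{m'}\le\gamma_{a'}\le\gamma_b^{m'+1}$. It follows that
\[
\gamma_a\gamma_{a'}\le\gamma_b^{m+m'+2}\le\gamma_b^2\gamma_{a'}\gamma_a.
\]
Letting $b\to1/2$, and then exchanging $a$ and $a'$, shows that $\gamma_a$ and $\gamma_{a'}$ commute. As $\gamma_{1-a}=\gamma_a^{-1}$, all the maps $\gamma_a$ commute. By case (ii) of the Lemma we may pass to a coordinate in which they are translations. Those with index near $1/2$ give all small translations.

Finally fix any $a$. By \eqref{two}, $c_a\gamma_bc_a^{-1}=\gamma_v\gamma_a^{-1}$ is a translation for all $b$ near $1/2$. By the Cauchy argument, $c_a$ is affine. For $b\ne1/2$ near $1/2$, the affine maps $c_b$ and $c_{1-b}$ commute with the nonzero translation $\gamma_b$, so they are translations. The second equality in \eqref{two} now gives $\gamma_v=\gamma_b\gamma_a$. Hence $c_a\gamma_bc_a^{-1}=\gamma_b$, and $c_a$ is a translation too.

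\medskip
In both cases $\psi(c_a(s))=\varphi(a)+\psi(s)$ for some function $\varphi$, which inherits continuity and strict monotonicity from $c$. Undoing the initial replacement gives the stated form, with $\chi=c_{1/n}\circ\psi^{-1}$. \hfill$\square$

\section{Characterization of the normalization function}

Use the coordinates of Appendix C, so that $S=J=\R$, $c(a,s)=\varphi(a)+s$ and $N(x)=u*x$. We must show that $N=\pi$.

By \eqref{neutral}, $N(\varphi(q)+d\one)=q$ for regular $q$. So by \eqref{pi}, $N(x)=\pi(x)$ whenever $\pi(x)$ is regular. If $\varphi(0)=-\infty$, this covers every $x$.

Suppose then that $\varphi(0)$ is finite. A \emph{vertex} is a probability vector with an entry equal to 1. If $q$ is not a vertex, then $\varphi(q)$ is finite, and approximating $q$ by regular vectors gives
\begin{equation}\label{boundary}
q*f=N(\varphi(q)+f),\qquad N(\varphi(q))=q.
\end{equation}

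\medskip
\noindent\emph{Step 1: if $N(x)$ is not a vertex, then $N(x)=\pi(x)$.} Let $q=N(x)$ have support $A$, with $|A|\ge2$. Choose $\varepsilon>0$ so that $\pi(f)$ is regular whenever $\|f\|<\varepsilon$. Suppose that $q'$ also has support $A$ and that $f=\varphi(q')-\varphi(q)$ satisfies $\|f\|<\varepsilon$.

By \eqref{boundary}, the order ``$x$, then $f$'' takes $u$ to $q$ and then to $q'$, and so revives nothing. In the other order $u*f=\pi(f)$ is regular, so nothing is revived there either, and $\varphi(u*f)=f+D\one$ for some $D$. Weak Order Independence gives
\[
N(x+f+D\one)=u*f*x=q'.
\]

Now let $q'$ be any probability vector with support $A$. Since $\varepsilon$ does not depend on $x$, we can cut the segment from $q$ to $q'$ into short pieces and repeat the argument. With $y=x-\varphi(q)$, we obtain
\begin{equation}\label{transport}
N\bigl(y+\varphi(q')+D\one\bigr)=q'\quad\text{for some $D$ depending on }q'.
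\end{equation}
Take $q'$ uniform on $A$. Rank preservation shows that $y_i$ has the same value, say $-d$, for all $i\in A$. For general $q'$, with $i\in A$ and $j\notin A$, rank preservation in \eqref{transport} gives $y_j+\varphi(0)<-d+\varphi(q'_i)$. Because $|A|\ge2$, we may let $q'_i\to0$, which gives $y_j\le-d$.

Thus $x_i+d=\varphi(q_i)$ on $A$, and $x_j+d\le\varphi(0)$ off $A$. By \eqref{pi}, $q=\pi(x)$.

\medskip
\noindent\emph{Step 2: vertices.} Let $W$ be the set of $x$ for which $\pi(x)$ is not a vertex. By \eqref{pi}, $x\in W$ exactly when its two largest entries differ by less than $\varphi(1)-\varphi(0)$. So $W$ is star-shaped about 0, and hence connected. The relatively closed set $\{x\in W:N(x)=\pi(x)\}$ contains 0. By Step 1 it equals the open set $\{x\in W:N(x)\text{ is not a vertex}\}$. So $N=\pi$ on $W$.

If $x\notin W$, Step 1 forces $N(x)$ to be a vertex. Rank preservation puts its unit mass on the largest entry of $x$, as $\pi$ does. So $N=\pi$ everywhere.

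The rule therefore agrees with a scale-additive rule at regular priors. Both rules are continuous, so they agree at all priors. \hfill$\square$

\section{Uniqueness of the scales and characterization of Regularity}

\emph{Uniqueness in Theorem 1.} Let $n\ge3$ and $a+b<1$. A profile $e$ levels a regular $p$ exactly when $\varphi(p)+\psi(e)$ is constant. Since $\psi$ is onto, the scores $(s,t)$ offset $(a,b)$, in the sense of Section 4.1, exactly when
\begin{equation}\label{offset}
\psi(s)-\psi(t)=\varphi(b)-\varphi(a).
\end{equation}
Suppose $(\tilde\varphi,\tilde\psi)$ gives the same rule, and put $\omega=\tilde\psi\circ\psi^{-1}$. Then for every $y$,
\[
\omega\bigl(y+\varphi(b)-\varphi(a)\bigr)-\omega(y)=\tilde\varphi(b)-\tilde\varphi(a).
\]
By the Cauchy argument $\omega$ is affine, with some slope $\lambda>0$. So $\tilde\varphi-\lambda\varphi$ takes equal values at $a$ and $b$ whenever $a+b<1$, and is therefore constant. Conversely, these changes of scale leave \eqref{pi} unaffected. \hfill$\square$

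\medskip
\noindent\emph{Proof of Theorem 2.} If $\varphi(0)=-\infty$, then \eqref{pi} gives Regularity. Nothing can then be revived, so Order Independence holds.

Suppose $\varphi(0)$ is finite. Relabel the scores so that $\psi=\id$, and let $\delta=(1,0,\dots,0)$. For any $x\in\R^n$ we have two facts, in which $d$ is as in \eqref{pi}.

First, $\pi(x-T\delta)_1=0$ for large $T$. Otherwise $d>\varphi(0)-x_1+T$, and for large $T$ each of the other $n-1\ge2$ entries would exceed $1/2$. By \eqref{pi}, increasing $T$ further leaves the vector unchanged.

Second, $\pi(x+T\delta)_1>1-\varepsilon$ for large $T$. Otherwise $d\le\varphi(1-\varepsilon)-x_1-T$, and for large $T$ all other entries would be 0, leaving a total below 1.

Let $q$ be the eventual value of $p*(-T'\delta)$ as $T'$ grows. By \eqref{pi}, $\varphi(q)$ is finite. Choose $f=T\delta$ with $(q*f)_1>1-\varepsilon$. Since $\varphi(p*f)$ is also finite, we can then choose $e=-T'\delta$ with $T'$ so large that $p*e=q$ and $(p*f*e)_1=0$. These profiles have the stated property, and they violate both Regularity and Order Independence. \hfill$\square$

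\section{Characterization by pairwise comparisons}

A scale-additive rule with $\varphi(0)=-\infty$ satisfies Regularity and Order Independence by Theorem 2. It satisfies Pairwise Comparison with pairs ordered by $\varphi(a)+\psi(s)$. For the converse, let $n\ge4$ and assume both conditions. All priors and posteriors below are regular.

\medskip
\noindent\emph{Step 1: leveling.} For $a+b<1$, let $g_{ab}(t)$ be the score $s$ with $(a,s)\sim(b,t)$. By clauses 2 and 3 it exists and is unique, and
\[
(a,s)\succsim(b,t)\iff s\ge g_{ab}(t).
\]
By clause 2, $g_{ab}(t)$ is strictly increasing in $t$ and $b$, and strictly decreasing in $a$. The map $g_{ab}$ is a bijection of $S$, with inverse $g_{ba}$.

A profile $e$ levels $p$ if and only if $e_i=g_{p_ip_j}(e_j)$ for all $i\ne j$, and it suffices to check this for one fixed $j$. We draw four consequences.
\begin{enumerate}
\item[(a)] Every prior is leveled by a profile with any one entry prescribed.
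\item[(b)] No profile levels two distinct priors $p,p'$. If $p'_i>p_i$ and $p'_j<p_j$, then $g_{p'_ip'_j}<g_{p_ip'_j}<g_{p_ip_j}$.
\item[(c)] Every profile $e$ levels some prior. If $f$ levels $u*e$, then $u*f*e=u$.
\item[(d)] If $e$ and $e'$ both level $p$, then $r*e=r*e'$ for every $r$. To see this, let $f$ level $r*e$. Then $r*f*e=u$, so $r*f=p$ by (b). Hence $r*e'*f=p*e'=u$, and (b) gives the claim.
\end{enumerate}

\noindent\emph{Step 2: the maps $g_{ab}$ form a group.} Suppose $g_{ab}(t)=g_{a'b'}(t)$ for some $t$, and let $t'\in S$. Choose $p$ beginning with $a,b$ and $r$ beginning with $a',b'$. Let $e,e'$ level $p$, with $e_2=t$ and $e'_2=t'$. The first two entries of $r*e$ are equal, so by (d) the same is true of $r*e'$. Thus $g_{a'b'}(t')=e'_1=g_{ab}(t')$. So two of these maps that agree at one point are identical.

Let $g,h$ be two of the maps. By (c), a profile beginning with $g(h(t)),h(t),t$ levels some $p$. By the last paragraph, $g=g_{p_1p_2}$ and $h=g_{p_2p_3}$. Leveling $p$ with an arbitrary third score shows that
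\begin{equation}\label{cocycle}
g_{p_1p_2}\,g_{p_2p_3}=g_{p_1p_3},
\end{equation}
an identity valid for every prior. So the maps form a group. By (c) again, for any $s,t$ some member sends $t$ to $s$. Case (i) of the Lemma applies. Relabeling the scores by $\psi$, we may assume that $S=\R$ and $g_{ab}(t)=t+z(a,b)$.

\medskip
\noindent\emph{Step 3: the probability scale.} Because $n\ge4$, any three positive numbers with sum below 1 begin some prior. So \eqref{cocycle} gives
\[
z(v,a)+z(a,b)=z(v,b)\quad\text{whenever }v+a+b<1.
\]
It follows that $\varphi(b):=z(v,b)-z(v,1/2)$ is the same for all sufficiently small $v$, and that $z(a,b)=\varphi(b)-\varphi(a)$. The function $\varphi$ is strictly increasing. Writing $x_{ij}=x_i-x_j$ for any vector $x$, we have
\begin{equation}\label{sign}
\sgn\,(p*e)_{ij}=\sgn\,(\varphi(p)+e)_{ij}.
\end{equation}

By (c), applied to the profile $-x$, for every $x\in\R^n$ there are a regular $q$ and a number $d$ with $\varphi(q)=x-d\one$. Apply this to $x=\varphi(p)+(\varepsilon,0,\dots,0)$, where $p_1=a$ and $\varepsilon\ne0$. Then
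\[
\varphi(q)-\varphi(p)=(\varepsilon-d,-d,\dots,-d).
\]
This vector is nonzero, and it has entries of both signs because $p$ and $q$ have the same sum. So $\varphi(q_1)-\varphi(a)$ lies strictly between 0 and $\varepsilon$. As $\varepsilon$ is arbitrary, $\varphi$ has no jump on either side of $a$, and is therefore continuous.

Apply the same fact to $x=(T,T,0,\dots,0)$. Then $q_1=q_2<1/2$, so $\varphi(q_3)<\varphi(1/2)-T$. Hence $\varphi(0)=-\infty$.

\medskip
\noindent\emph{Step 4: the posterior.} Fix $p$ and put $y(e)=\varphi(p*e)$. Order Independence and \eqref{sign} give
\[
\sgn\,(y(e')+f)_{ij}=\sgn\,(y(f)+e')_{ij}\quad\text{for all }e',f.
\]
Given $e$, take $f=-y(e)$. The case $e'=e$ gives
\begin{equation}\label{invol}
y(-y(e))_{ij}=-e_{ij}.
\end{equation}
The general case then gives $\sgn\,(y(e')-y(e))_{ij}=\sgn\,(e'-e)_{ij}$. So $y(e)_{ij}=y(0)_{ij}+m_{ij}(e_{ij})$ for strictly increasing functions $m_{ij}$ that vanish at 0. For distinct $i,j,k$ and all real $\alpha,\beta$,
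\[
m_{ij}(\alpha)+m_{jk}(\beta)=m_{ik}(\alpha+\beta).
\]
Setting $\alpha=0$ or $\beta=0$ shows that all the $m_{ij}$ are one function. That function is additive and increasing, so it is multiplication by some $\kappa>0$.

Equation \eqref{invol} now reads $(1-\kappa)y(0)_{ij}-\kappa^2e_{ij}=-e_{ij}$ for all $e$, so $\kappa=1$. Since $-\varphi(p)$ levels $p$, we also have $y(0)_{ij}=\varphi(p)_{ij}$. Hence $\varphi(p*e)-\varphi(p)-e$ is a constant vector, and $p*e=\pi(\varphi(p)+e)$.

\medskip
\noindent\emph{A counterexample for $n=3$.} The example is a reparameterized Bayes rule of the kind studied by Cripps (2018). Let $S=\R$ and $V=\R^3/\R\one$, and write $[x]$ for the class of $x$. Define $F:\Delta^\circ\to V$ by
\[
F(p)=[\log p+\varepsilon\,p_1p_2p_3\,p].
\]
The map $p\mapsto[\log p]$ is a bijection onto $V$ with a Lipschitz inverse. In that coordinate, $F$ is the identity plus $\varepsilon$ times a Lipschitz map. So for small $\varepsilon>0$ it is a bijection, by the contraction principle. The rule $p*e=F^{-1}(F(p)+[e])$ satisfies Order Independence.

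Since $n=3$, we have $F(p)_{ij}=\Lambda(p_i,p_j)$, where
\[
\Lambda(a,b)=\log(a/b)+\varepsilon\,ab(1-a-b)(a-b).
\]
This function is antisymmetric and, for small $\varepsilon$, strictly increasing in $a$. So it has the sign of $a-b$. Pairwise Comparison therefore holds, with $(a,s)\succsim(b,t)$ defined by $\Lambda(a,b)+s-t\ge0$.

If the rule were scale-additive, \eqref{offset} would give $\psi(t-\Lambda(a,b))-\psi(t)=\varphi(b)-\varphi(a)$ for all $t$. By the Cauchy argument $\psi$ would be affine, so $\Lambda(a,b)$ would be a function of $a$ plus a function of $b$. But its mixed partial derivative is $\varepsilon(a-b)(2-3a-3b)$, which does not vanish identically. \hfill$\square$

\section{Characterization of inferential and predictive updating}

Let $n\ge4$ and assume Spacing. Fix $\eta\in(0,1/6)$, let $I=[\eta,1-4\eta]$, and put $\tau_z(a)=\rho(\varphi(a)+z)$. For all sufficiently small $|z|$ and all $a\in I$, we have $\varphi(\tau_z(a))=\varphi(a)+z$ and $\tau_z(a)+\tau_z(\eta)+\tau_z(2\eta)<1$.

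Choose a regular $p$ beginning with $a,\eta,2\eta$, and a regular $q$ beginning with their images under $\tau_z$. The profile defined by $\psi(e)=\varphi(q)-\varphi(p)$ takes $p$ to $q$ and has $e_1=e_2=e_3$. So by Spacing, $\tau_z$ is affine on $I$. That is,
\begin{equation}\label{affine}
\rho(y+z)=A(z)\rho(y)+B(z)\qquad(y\in\varphi(I),\ |z|\text{ small}),
\end{equation}
with $A(z)>0$.

By Lebesgue's theorem, the monotone function $\rho$ is differentiable almost everywhere. Given $y$ in the interior of $\varphi(I)$, choose a small $z$ such that $\rho$ is differentiable at $y+z$. By \eqref{affine}, it is then differentiable at $y$. Solving \eqref{affine} at two interior values of $y$ shows that $A$ and $B$ are differentiable at 0. Differentiating at $z=0$ gives $\rho'=\alpha+\kappa\rho$, with $\alpha=B'(0)$ and $\kappa=A'(0)$.

These constants are determined by $\rho$ on any subinterval, so they do not depend on $\eta$. The affine function $\alpha+\kappa a$ is nonnegative on $(0,1)$ and not identically zero, so it is positive there. Thus $\varphi'(a)=1/(\alpha+\kappa a)$.

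Conversely, such a $\varphi$ is, up to an additive constant, $a/\alpha$ or $\kappa^{-1}\log(\alpha+\kappa a)$. In either case a common shift on the $\varphi$ scale acts affinely on probabilities, so Spacing holds.

If $\alpha=0$, the rule is inferential updating with scores $\exp(\kappa\psi(e_i))$. If $\kappa=0$, it is predictive updating with scores $\alpha\psi(e_i)$. Since $\varphi(0)=-\infty$ exactly when $\alpha=0$, Theorem 2 gives part 1.

For part 2, equation \eqref{offset} shows that $(a,b)$ and $(a',b')$ are equivalent exactly when $\varphi(a)-\varphi(b)=\varphi(a')-\varphi(b')$. If $\alpha=0$ this means equal ratios, and if $\kappa=0$ it means equal differences. Homogeneity holds in both cases. If $\alpha\kappa\ne0$, it means
\[
\alpha(a-b-a'+b')+\kappa(ab'-a'b)=0.
\]
Homogeneity would give the same equation with $\lambda\kappa$ in place of $\kappa$, so both brackets would vanish. For $a\ne b$ this forces $(a,b)=(a',b')$. But $(\tau_z(a),\tau_z(b))$ is a different equivalent pair for small $z\ne0$. So Homogeneity fails when $\alpha\kappa\ne0$. \hfill$\square$

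\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Acz\'el, J. (1966). \emph{Lectures on Functional Equations and Their Applications}. Academic Press.
\item Beck, A. and M. Teboulle (2003). Mirror Descent and Nonlinear Projected Subgradient Methods for Convex Optimization. \emph{Operations Research Letters} 31(3), 167--175.
\item Bissiri, P. G., C. Holmes, and S. Walker (2016). A General Framework for Updating Belief Distributions. \emph{Journal of the Royal Statistical Society, Series B} 78(5), 1103--1130.
\item Chauvin, K. P. (2021). Euclidean Properties of Bayesian Updating. Working paper.
\item Cripps, M. W. (2018). Divisible Updating. Working paper, University College London.
\item Kopytov, V. M. and N. Y. Medvedev (1996). \emph{Right-Ordered Groups}. Springer.
\item Krantz, D. H., R. D. Luce, P. Suppes, and A. Tversky (1971). \emph{Foundations of Measurement}, Volume I. Academic Press.
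\item Lee, T. and W. Toner (2026). Order-Invariant Online Learning Forces an Exponential Family. arXiv:2612.28764.
\item Martins, A. F. T. and R. F. Astudillo (2016). From Softmax to Sparsemax: A Sparse Model of Attention and Multi-Label Classification. In \emph{Proceedings of the 33rd International Conference on Machine Learning}.
\item May, K. O. (1952). A Set of Independent Necessary and Sufficient Conditions for Simple Majority Decision. \emph{Econometrica} 20(4), 680--684.
\item McAlinn, K. and K. Takanashi (2026). When Is Generalized Bayes Bayesian? A Decision-Theoretic Characterization of Loss-Based Updating. arXiv:2602.01573.
\item Nemirovski, A. S. and D. B. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Vassend, O. B. (2019). Justifying the Norms of Inductive Inference. arXiv:1909.06523.
\item Young, H. P. (1988). Distributive Justice in Taxation. \emph{Journal of Economic Theory} 44(2), 321--335.
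\end{list}

\end{document}
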